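\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{prop}{Proposition}
\newtheorem{teor}{Theorem}
\newtheorem{lema}{Lemma}
\numberwithin{equation}{section}
\title{An elementary consistency proof for the number of states\\ in autoregressive models with Markov regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that penalized maximum likelihood estimates the number of states of a linear Gaussian autoregression with Markov regime in a strongly consistent way, when that number is bounded. The proof replaces Bayesian mixtures by polynomial interpolation. It covers BIC and all sublinear penalties whose gaps exceed a constant times $\log\log N$. This order cannot be lowered.

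\noindent\textbf{Keywords:} Markov regime, order estimation, penalized likelihood, BIC, Fekete points.
\end{abstract}

\section{Introduction}
This paper concerns the main result of R\'{\i}os and Rodr\'{\i}guez \cite[Theorems 3 and 4]{RR05}: the penalized likelihood estimator of the number of hidden states, chosen from a bounded set, is strongly consistent. We have two aims:
\begin{itemize}
\item To prove this result from first principles, including the case of the BIC penalty used in \cite{RR05}.
\item To determine how small the penalty may be.
\end{itemize}

A linear autoregressive model with Markov regime (AR-MR) has the form
\begin{equation}\label{model}
Y_n=\theta_{1,X_n}Y_{n-1}+\theta_{0,X_n}+\sigma\varepsilon_n .
\end{equation}
The unobserved chain $\{X_n\}$ moves on $\{1,\ldots,m\}$ with transition matrix $A=(a_{ij})$. Each pair $(\theta_{1,j},\theta_{0,j})$ lies in a compact set $\Theta\subset\mathbb{R}^2$, and the $\varepsilon_n$ are i.i.d.\ $\mathcal{N}(0,1)$, independent of the chain. Zero slopes give a Gaussian hidden Markov model (HMM).

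The statement in \cite{RR05} needs one correction. Its Theorem 4 puts no lower bound on the growth of the penalty, and it assumes that a certain integral is finite. That integral is always infinite, and once this assumption is dropped the conclusion fails for small penalties (Appendix B). We prove consistency whenever $\pen(N,m)=o(N)$ and the gaps between penalties exceed an explicit multiple of $\log\log N$. Apart from its constant, this condition on the gaps cannot be weakened.

For HMMs with finitely many observable values, strong consistency was obtained through coding inequalities by Finesso \cite{finesso}, Liu and Narayan \cite{Liu}, and Gassiat and Boucheron \cite{GB}. For other observations, \cite{RR05}, Chambaz, Garivier and Gassiat \cite{CGG}, and R\'{\i}os and Rodr\'{\i}guez \cite{RR08} compare the likelihood with a mixture over conjugate priors. The last two papers need no bound on the number of states, a question we do not treat, but their penalties are heavier than BIC.

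Penalties of order $\log\log N$ were reached with empirical process methods by van Handel \cite{vH} for Markov chains, and by Gassiat and van Handel \cite{GvH} for i.i.d.\ mixtures. The latter paper records the consistency of BIC for the order of an HMM as unknown, even with a bound on the order. The BIC theorems of Yonekura, Beskos and Singh \cite{YBS} and of Fuh and Pang \cite{FP} require a nonsingular information matrix, which fails when there are too many states. We know of no earlier complete proof that covers BIC for (\ref{model}).

Our idea is the following. At one fixed parameter the likelihood ratio is a positive martingale, so it is rarely large. On small pieces of the parameter set, its logarithm is close to a polynomial of degree about $\log^2N$. By Cramer's rule, such polynomials and their powers are controlled by their values at a few nonrandom points. The total number of points is a power of $\log N$, so a union bound costs only $\log\log N$. There are no priors, Gamma function estimates or entropy bounds, and the asymptotic theory of the maximum likelihood estimator is not used.

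Section 2 fixes the assumptions and proves two standard facts. Section 3 contains the consistency proof, with one approximation lemma left to Appendix A. Appendix B shows that smaller penalties fail.

\section{Notation and assumptions}
We regard $\psi=(A,\theta,\sigma)$ as a point of $\mathbb{R}^d$, with $d=(m+1)^2\geq4$. Put
$$
g_n(j)=\frac{1}{\sqrt{2\pi}\,\sigma}\exp\left(-\frac{(Y_n-\theta_{1,j}Y_{n-1}-\theta_{0,j})^2}{2\sigma^2}\right).
$$
The log-likelihood given $Y_0$ is
$$
l_N(\psi)=\log\sum_{x_{1:N}}\nu(x_1)g_1(x_1)\prod_{n=2}^Na_{x_{n-1}x_n}g_n(x_n),
$$
where $\nu$ is any initial law, for instance a point mass or the invariant law of $A$. The true parameter $\psi_0=(A^0,\theta^0,\sigma_0)$ has $m_0\leq m_{\max}$ states, and $\mu$ is the invariant law of $A^0$.

We keep the labels of conditions (C1)--(C5) of \cite{RR05}. Their continuity condition (C4) is automatic here, and the others are used in the following form.
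\begin{enumerate}
\item[(C1)] There is $\delta\in(0,1)$ such that $a_{ij}\geq\delta$ throughout the parameter set, as in \cite{douc}.
\item[(C2)] $\sum_i\mu_i\log|\theta^0_{1,i}|<0$.
\end{enumerate}
Under $\psi_0$, equation (\ref{model}) then has a stationary ergodic solution indexed by $\mathbb{Z}$ (Brandt \cite{Brandt}). The symbols $\Pp$ and $\E$ refer to this solution, and $\F_n=\sigma(Y_t:t\leq n)$.
\begin{enumerate}
\item[(C3)] $\sigma$ ranges over an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $\E Y_0^2<\infty$.
\end{enumerate}
This follows from (C3) of \cite{RR05}, which asks that $g_1(j)$ be uniformly bounded and that $\log\inf_\psi\sum_jg_1(j)$ be integrable. Indeed, these requirements bound $\sigma$ on both sides. Taking all regimes equal, they also give $\E(Y_1-\theta_1Y_0)^2<\infty$ for every slope $\theta_1$ allowed by $\Theta$. Two different slopes yield $\E Y_0^2<\infty$. If only one slope is allowed, its modulus is below $1$ by (C2), with the same conclusion.

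Let $\Psi_m$ be the compact set of $m$-state parameters with $\theta\in\Theta^m$ that obey the above bounds on $A$ and $\sigma$. Our two theorems carry over at once to smaller sets, provided $\psi_0$ is kept. Identifiability is needed only through the minimality of $m_0$.
\begin{enumerate}
\item[(C5)] No $\psi\in\Psi_m$ with $m<m_0$ has a stationary solution whose observations have the law of $\{Y_n\}_{n\geq0}$.
\end{enumerate}

The letters $C,c$ denote positive constants independent of $N$ and $\psi$. We write $O(1)$ for a term bounded, uniformly in $N$ and $\psi$, by a finite random variable. By (C1), changing $\nu$ or dropping the first observation changes $l_N$ by $O(1)$. Moreover, for any starting point the law of $(X_1,Y_1)$ is absolutely continuous with respect to the stationary law. Hence our almost sure results also hold for nonstationary starts.

Given positive weights $h_t(j)$, a state $i$ and times $r<n$, define
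$$
F^i_{r,n}=\sum_{x_{r+1:n}}\ \prod_{t=r+1}^na_{x_{t-1}x_t}h_t(x_t)\quad(x_r=i),\qquad F^i_{r,r}=1,
$$
\begin{equation}\label{q}
q^i_{r,n}=\frac{F^i_{r,n}}{F^i_{r,n-1}}=\sum_j\pi^i_{r,n}(j)h_n(j).
\end{equation}
Here $\pi^i_{r,n}$ is the law of $x_n$ when paths are weighted as in $F^i_{r,n}$, with the factor $h_n(x_n)$ left out. Its entries are at least $\delta$. We omit the superscript when $i=1$.

The next proposition contains two known facts, the forgetting of the filter (Douc, Moulines and Ryd\'en \cite{douc}) and geometric mixing (Yao and Attali \cite{Yao}). We include their short proofs.

\begin{prop}\label{basic}\mbox{}
\begin{enumerate}
\item[i)] For all positive weights, all states $i,i',j$ and all $r'\leq r<n$,
$$|\log\pi^i_{r,n}(j)-\log\pi^{i'}_{r',n}(j)|\leq\delta^{-1}(1-\delta)^{n-r}.$$
The same bound therefore holds for $|\log q^i_{r,n}-\log q^{i'}_{r',n}|$.
\item[ii)] If $H$ is a function of $\{Y_n\}_{n\geq k}$ with $|H|\leq1$, then $\E|\E(H|\F_0)-\E H|\leq Ce^{-ck}$.
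\end{enumerate}
\end{prop}

\noindent{\bf Proof:} i) Set $b_n=1$ and $b_t(j)=h_t(j)\sum_la_{jl}b_{t+1}(l)$ for $t<n$. Both weighted path laws are Markov chains. At the times $t=r+1,\ldots,n$ they share the transition probabilities
$$\frac{a_{ij}b_t(j)}{\sum_la_{il}b_t(l)}\geq\delta\,\frac{b_t(j)}{\sum_lb_t(l)}.$$
The right side does not depend on $i$, so each step contracts total variation by $1-\delta$. Thus the two values of $\pi(j)$ differ by at most $(1-\delta)^{n-r}$, and both are at least $\delta$.

ii) Take a stationary copy $(X',Y')$ that is independent of $(X,Y)$ up to time $0$. From then on use the same noise, and let the hidden chains move independently until they meet and together afterwards. At each step they meet with probability at least $\delta$.

Let $u=\lfloor k/2\rfloor$. Outside an event of probability $Ce^{-ck}$, the chains have met by time $u$ and $\prod_{u<n<k}|\theta^0_{1,X_n}|\leq e^{-ck}$. The second claim follows from (C2) and Chernoff's bound for a finite irreducible chain, after replacing any zero slope by a small positive number. When both claims hold,
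$$|Y_{k-1}-Y'_{k-1}|\leq e^{-ck}|Y_u-Y'_u|.$$
The function $\phi(x,y)=\E(H|X_k=x,Y_{k-1}=y)$ is bounded by $1$. It is $C$-Lipschitz in $y$, because $y$ enters only through the mean of the Gaussian variable $Y_k$. Hence
$$\E|\E(H|\F_0)-\E H|\leq\E|\phi(X_k,Y_{k-1})-\phi(X'_k,Y'_{k-1})|\leq Ce^{-ck}.$$
\cqd

Unless stated otherwise, the weights are $h=g$. As $r\to-\infty$, part i) gives limits $\pi_n$ and $q_n(\psi)=\sum_j\pi_n(j)g_n(j)$. They are stationary in $n$ and continuous in $\psi$, and
\begin{equation}\label{additive}
l_N(\psi)=\sum_{n=1}^N\log q_{0,n}(\psi)+O(1)=\sum_{n=1}^N\log q_n(\psi)+O(1).
\end{equation}
As functions of $Y_n$, both $q_{r,n}(\psi)$ and $q_n(\psi)$ are probability densities. The true density of $Y_n$ given $\F_{n-1}$ is, for each $r$, an average over $i$ of the $q^i_{r,n}(\psi_0)$. It therefore equals $q_n(\psi_0)$.

\section{Penalized estimation of the number of states}
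The estimator $\hat m(N)$ is the smallest minimizer, over $1\leq m\leq m_{\max}$, of
$$\mathcal{C}(N,m)=-\sup_{\psi\in\Psi_m}l_N(\psi)+\pen(N,m).$$
Put $\Lambda_N(m)=\sup_{\psi\in\Psi_m}l_N(\psi)-l_N(\psi_0)$. Since $\psi_0\in\Psi_{m_0}$,
\begin{equation}\label{select}
\hat m(N)=m\quad\Longrightarrow\quad\Lambda_N(m)\geq\pen(N,m)-\pen(N,m_0).
\end{equation}
We first exclude under-estimation, by the classical Kullback--Leibler argument (compare Leroux \cite{Leroux} and \cite{RR05}).

\begin{teor}\label{under}
Under (C1)--(C5), if $\pen(N,m)/N\to0$ for every $m$, then almost surely $\hat m(N)\geq m_0$ for all large $N$.
\end{teor}

\noindent{\bf Proof:} Fix $m<m_0$. We have $\sup_\psi|\log q_n(\psi)|\leq C(1+Y_{n-1}^2+Y_n^2)$, which is integrable. By (\ref{additive}) and the ergodic theorem in the Banach space of continuous functions on $\Psi_m$, almost surely and uniformly in $\psi$,
$$\frac{l_N(\psi_0)-l_N(\psi)}{N}\to D(\psi):=\E\log\frac{q_1(\psi_0)}{q_1(\psi)}.$$
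The function $D$ is continuous. It is nonnegative, being an expected Kullback--Leibler divergence.

Suppose $D(\psi)=0$. Then the densities $q_n(\psi)$ and $q_n(\psi_0)$ agree almost surely for every $n$. So the density of $Y_{1:n}$ given $\F_0$ is
$$\prod_{t=1}^nq_t(\psi)=\sum_{x_{1:n}}\pi_1(x_1)g_1(x_1)\prod_{t=2}^na_{x_{t-1}x_t}g_t(x_t).$$
Thus the model $\psi$, started from $Y_0$ and a first state drawn from $\pi_1$, reproduces the law of $\{Y_n\}_{n\geq0}$. This solution is stationary, since its second state has conditional law $\pi_2$ given $\F_1$, and $(Y_1,\pi_2)$ has the law of $(Y_0,\pi_1)$. That contradicts (C5).

By compactness, $\Lambda_N(m)/N\to-\min_{\Psi_m}D<0$, and (\ref{select}) finishes the proof.\cqd

Over-estimation is easy to exclude when the penalty is heavy. The logarithm of the weight of each hidden path is Lipschitz in $\psi$, with constant $C\sum_{n=0}^N(1+Y_n^2)=O(N)$. Maximizing over an $N^{-1}$-net of $CN^d$ points therefore loses only $O(1)$. At each point the ratio $\prod_nq_n(\psi)/q_n(\psi_0)$ has mean one, so it exceeds $N^{d+2}$ with probability at most $N^{-d-2}$. The Borel--Cantelli lemma gives $\Lambda_N(m)\leq(d+2)\log N+O(1)$.

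To reach BIC we replace the net by far fewer points. These are Fekete points. Both the next lemma and the device of applying it to powers of a polynomial are classical in approximation theory; see \cite{BBCL,Bos}.

\begin{lema}\label{nodes}
Let $V$ be a space of bounded real functions on a set $B$, of finite dimension $p\geq1$. There are points $s_1,\ldots,s_p\in B$, called nodes, such that
$$\sup_B|f|\leq2\sum_{i=1}^p|f(s_i)|\qquad\mbox{for all }f\in V.$$
\end{lema}

\noindent{\bf Proof:} Take a basis $f_1,\ldots,f_p$. The supremum of $|\det(f_j(s_i))|$ over $B^p$ is finite and positive. Choose points at which at least half of it is attained. By Cramer's rule, $f(s)=\sum_i\lambda_i(s)f(s_i)$, where $\lambda_i(s)$ is the determinant with $s$ in place of $s_i$, divided by the chosen one. Hence $|\lambda_i(s)|\leq2$.\cqd

Now fix $m$, let $N$ be large, and write
$$L=\log N,\qquad k=\lceil L^2\rceil.$$
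The following lemma comes from cutting the memory of the filter at $k$ steps and taking Taylor polynomials. It is proved in Appendix A.

\begin{lema}\label{approx}
There are variables $W_t(\psi)=w_\psi(Y_{t-k},\ldots,Y_t)$, continuous in $\psi\in\Psi_m$, with sums $S_n(\psi)=\sum_{t=1}^nW_t(\psi)$, such that:
\begin{enumerate}
\item[a)] Outside an event of probability $C/N$, we have $l_n(\psi)-l_n(\psi_0)\leq S_n(\psi)+O(1)$ for all $n\leq N$ and all $\psi$.
\item[b)] $|W_t|\leq CL^2$ and $\E(e^{W_t}|\F_{t-1})\leq1+2/N$.
\item[c)] $\Psi_m$ splits into at most $L^{6d}$ nonrandom cells. On each cell and for each $n\leq N$ we have $|S_n-P_n|\leq1$, where $P_n$ is a real polynomial in $\psi$ of degree at most $k$ with integrable random coefficients.
\end{enumerate}
\end{lema}

Two applications of Lemma \ref{nodes} now give the main estimate. We have not tried to optimize its constant.

\begin{prop}\label{lil}
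Under (C1)--(C3), for every $m$,
$$\limsup_{n\to\infty}\frac{\Lambda_n(m)}{\log\log n}\leq51d^2\qquad\Pp\mbox{-a.s.}$$
\end{prop}

\noindent{\bf Proof:} \emph{Step 1: a rough bound on the fluctuations.} Put $K(\psi)=3-N\,\E W_1(\psi)$. By b), $N\,\E(e^{W_1}-1-W_1)\leq K-1$, and in particular $K\geq1$. The inequality $x^2\leq(2+|x|)(e^x-1-x)$ then gives
$$N\,\E W_1^2\leq CL^2K.$$
We use the usual martingale decomposition (as in McLeish \cite{McL}),
$$W_t-\E W_t=\sum_{j=0}^{2k-1}\big[\E(W_t|\F_{t-j})-\E(W_t|\F_{t-j-1})\big]+\big[\E(W_t|\F_{t-2k})-\E W_t\big].$$
For each $j$, the terms in the sum are martingale differences in $t$ with variance at most $\E W_1^2$. The last term has mean absolute value at most $CL^2e^{-ck}$, by Proposition \ref{basic}-ii). Doob's inequality therefore gives
$$\E\max_{n\leq N}|S_n-\E S_n|\leq4k\sqrt{N\,\E W_1^2}+CNL^2e^{-ck}\leq CL^3\sqrt K.$$
So $Z=\max_{n\leq N}|S_n-\E S_n|/\sqrt K$ satisfies $\E Z(\psi)\leq CL^3$ for each $\psi$.

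On each cell, apply Lemma \ref{nodes} to the space of functions $P/\sqrt K$ with $P$ a polynomial of degree at most $k$. This space is nonrandom, has dimension at most $(k+1)^d\leq L^{3d}$, and contains $(P_n-\E P_n)/\sqrt K$. By c), on the cell we have $Z\leq2+2\sum_i(Z(\psi_i)+2)$, where the $\psi_i$ are the nodes. Summing over the cells,
$$\E\sup_{\Psi_m}Z\leq CL^{9d+3}\leq L^{10d}.$$
By Markov's inequality, outside an event of probability $L^{-d}$,
\begin{equation}\label{rough}
\sup_{\Psi_m}Z\leq U:=L^{11d}.
\end{equation}

Consider the nonrandom set $B=\{\psi\in\Psi_m:K(\psi)\leq16U^2\}$, and let $N/2\leq n\leq N$. Since $\E S_n=(3-K)n/N$, the bound (\ref{rough}) implies
\begin{equation}\label{split}
S_n\leq\frac{3-K}{2}+\frac K4\leq0\quad\mbox{outside }B,\qquad\quad S_n\geq-K-U\sqrt K\geq-20U^2\quad\mbox{on }B.
\end{equation}

\emph{Step 2: the maximum over $B$.} Let $T=\lceil21U^2\rceil$. On each nonempty intersection of a cell with $B$, apply Lemma \ref{nodes} to the polynomials of degree at most $kT$. The total number of new nodes is at most
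$$L^{6d}(kT+1)^d\leq L^{6d+23d^2}\leq M:=L^{25d^2}.$$
At each node $\psi_i$, the process $(1+2/N)^{-n}e^{S_n(\psi_i)}$ is a positive supermartingale started at $1$, by b). Ville's maximal inequality and a union bound show that, outside an event of probability $e^2L^{-2}$,
\begin{equation}\label{ville}
e^{S_n(\psi_i)}\leq ML^2\qquad\mbox{for all nodes and all }n\leq N.
\end{equation}

Suppose that (\ref{rough}) and (\ref{ville}) hold, and let $N/2\leq n\leq N$. By (\ref{split}), $1+P_n/T\geq0$ on $B$. The polynomial $(1+P_n/T)^T$ has degree at most $kT$. So for $\psi\in B$, summing over the nodes of its cell,
$$\Big(1+\frac{P_n(\psi)}T\Big)^T\leq2\sum_i\Big(1+\frac{P_n(\psi_i)}T\Big)^T\leq2\sum_ie^{P_n(\psi_i)}\leq2eM^2L^2\leq e^u,$$
where $u=51d^2\log L$. As $u^2\leq T$, it follows that $P_n(\psi)\leq T(e^{u/T}-1)\leq u+1$.

Combine this with (\ref{split}) and a). Outside an event of probability $CL^{-2}$,
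$$\Lambda_n(m)\leq51d^2\log\log N+O(1)\qquad\mbox{for all }N/2\leq n\leq N.$$
These probabilities are summable along $N=2^j$, and the Borel--Cantelli lemma concludes the proof.\cqd

\begin{teor}\label{over}
Under (C1)--(C3), suppose that
\begin{equation}\label{gap}
\liminf_{N\to\infty}\frac{\pen(N,m)-\pen(N,m_0)}{\log\log N}>51(m+1)^4\qquad\mbox{for }m_0<m\leq m_{\max}.
\end{equation}
Then almost surely $\hat m(N)\leq m_0$ for all large $N$. If also (C5) holds and $\pen(N,m)/N\to0$ for every $m$, then almost surely $\hat m(N)=m_0$ for all large $N$.
\end{teor}

\noindent{\bf Proof:} By (\ref{select}) and Proposition \ref{lil}, each of the finitely many $m>m_0$ is selected only finitely often. Theorem \ref{under} gives the second assertion.\cqd

The hypotheses on the penalty hold, whatever $m_0$ is, for $\pen(N,m)=\kappa(m)v_N$ with $\kappa$ strictly increasing, $v_N/N\to0$ and $v_N/\log\log N\to\infty$. In particular BIC, for which $\kappa(m)=\dim(\Psi_m)$ and $v_N=\frac12\log N$, is strongly consistent.

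\appendix
\section{Proof of Lemma \ref{approx}}
Call a time $t$ \emph{typical} if
$$|Y_{t-1}|\leq N\qquad\mbox{and}\qquad\min_{i\leq m_0}|Y_t-\theta^0_{1,i}Y_{t-1}-\theta^0_{0,i}|\leq L.$$
By Chebyshev's inequality and the Gaussian tail bound, this fails with probability at most $C/N^2$. Let $\tilde F$ and $\tilde q$ be the quantities in (\ref{q}) for the weights $h_t(j)=g_t(j)+N^{-2}$. Define
$$W_t(\psi)=\log\frac{\tilde q_{t-k,t}(\psi)}{q_{t-k,t}(\psi_0)}\qquad\mbox{if the times }t-k+1,\ldots,t\mbox{ are all typical},$$
and $W_t(\psi)=-L$ otherwise.

\medskip\noindent\emph{Proof of a).} Outside an event of probability $C/N$, all times in $(-k,N]$ are typical. Larger weights increase $F_{0,n}$, so
$$l_n(\psi)-l_n(\psi_0)\leq\sum_{t=1}^n\log\frac{\tilde q_{0,t}(\psi)}{q_{0,t}(\psi_0)}+O(1).$$
By Proposition \ref{basic}-i), moving the starting time of the $t$-th term from $0$ to $t-k$ changes the sum by at most $2\delta^{-1}\sum_{t\leq N}(1-\delta)^{\min(t,k)}\leq C$.

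\medskip\noindent\emph{Proof of b).} At a typical time, $N^{-2}\leq\tilde q_{t-k,t}(\psi)\leq C$ and $e^{-CL^2}\leq q_{t-k,t}(\psi_0)\leq C$. Hence $|W_t|\leq CL^2$.

Given $\F_{t-1}$, the values of $Y_t$ that make $t$ typical form a set of length at most $2m_0L$. As a function of $Y_t$, $\tilde q_{t-k,t}(\psi)$ is a probability density plus $N^{-2}$. The true conditional density is at most $q_{t-k,t}(\psi_0)\exp(\delta^{-1}(1-\delta)^k)$. Therefore
$$\E(e^{W_t}|\F_{t-1})\leq\frac1N+\Big(1+\frac{2m_0L}{N^2}\Big)\exp\big(\delta^{-1}(1-\delta)^k\big)\leq1+\frac2N.$$

\medskip\noindent\emph{Proof of c).} Since $Y_{t-1}$ may be large, we use finer cells near the true slopes. Put
$$\eta=L^{-5},\qquad\rho(s)=N^{-1}+\min_i|s-\theta^0_{1,i}|.$$
For $\psi^*\in\Psi_m$, let $\Delta(\psi^*)\subset\mathbb{C}^d$ be the closed polydisc centred at $\psi^*$ with radius $\eta\rho(\theta^*_{1,j})$ in the coordinate $\theta_{1,j}$, for each $j$, and radius $\eta$ in all other coordinates.

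Cut the range of each coordinate other than the slopes into at most $C/\eta$ pieces of diameter at most $\eta/2$. The range of a slope is covered by at most $CL$ dyadic layers $\{\lambda\leq\rho<2\lambda\}$. Each layer lies in $m_0$ intervals of length $4\lambda$, so it splits into at most $C/\eta$ pieces of diameter at most $\eta\lambda/2$. The cells are the nonempty intersections of $\Psi_m$ with products of pieces. There are at most $(CL)^m(C/\eta)^d\leq L^{6d}$ of them.

Fix a cell and a point $\psi^*$ in it. The cell lies in the polydisc centred at $\psi^*$ with half the radii of $\Delta(\psi^*)$. We claim that $W_t$ extends holomorphically to $\Delta(\psi^*)$, with
\begin{equation}\label{holo}
|W_t(\psi)-W_t(\psi^*)|\leq1.
\end{equation}
This is clear when $W_t$ is the constant $-L$. Otherwise take a time $n\in(t-k,t]$ and a state $j$, and write $g=g_n(j)$ and $R=Y_n-\theta_{1,j}Y_{n-1}-\theta_{0,j}$. Stars denote values at $\psi^*$. As $n$ is typical, comparing $R^*$ with a true residual of size at most $L$ gives $\rho(\theta^*_{1,j})|Y_{n-1}|\leq|R^*|+L+C$. Hence, on $\Delta(\psi^*)$,
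$$|R-R^*|\leq\eta(|R^*|+2L),\qquad\mbox{and so}\qquad g=g^*e^z\ \mbox{ with }\ |z|\leq C\eta(|R^*|^2+L^2).$$
If $|R^*|\leq L$, then $|g-g^*|\leq C\eta L^2g^*$. If $|R^*|>L$, then $|g|+g^*\leq Ce^{-cL^2}\leq\eta N^{-2}$. In both cases the relative change of $g+N^{-2}$ is at most $CL^{-3}$. By (C1), the same is true of each $a_{ij}$.

Each term of $\tilde F_{t-k,t}$ or $\tilde F_{t-k,t-1}$ is a product of at most $2k$ such factors, so its relative change is at most $C/L$. All terms are positive at $\psi^*$, so the relative change of the two sums is also at most $C/L$. Taking logarithms proves the claim.

Now apply Cauchy's estimate to (\ref{holo}) on complex lines through $\psi^*$. For $j\geq1$, the homogeneous part of degree $j$ of the Taylor series of $W_t$ has modulus at most $2^{-j}$ on the cell. The Taylor polynomial of degree $k$ therefore has error at most $2^{-k}\leq1/N$ there. Its coefficients are real and, for fixed $N$, bounded. Summing these polynomials over $t\leq n$ gives $P_n$.\cqd

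\section{Smaller penalties}
The conditions on the penalty printed in \cite[Theorems 3 and 4]{RR05} are $\pen(N,m)\to0$ and $\pen(N+1,m)-\pen(N,m)\to0$, respectively. Each implies $\pen(N,m)=o(N)$. In the notation of that paper, Theorem 4 also assumes
$$\int(u_0+\boldsymbol{y}^tP\boldsymbol{y})^{(N+v_0)/2}Q_m(\boldsymbol{y}|x_1)\,d\boldsymbol{y}<\infty,$$
where the matrix $P$ depends on a hidden path. By formula (A.5) there, the contribution of that path to the integrand is a positive multiple of $\det(M)^{1/2}$. This does not depend on $y_N$, so the integral diverges. The example below shows that a condition like (\ref{gap}) has to take its place. It applies, for instance, to $\pen(N,m)=m/N$.

\begin{prop}
Let $m_{\max}=2$, $\Theta=[-\frac12,\frac12]^2$, $[\sigma_-,\sigma_+]=[\frac12,2]$ and $\delta\leq\frac12$. Let the $Y_n$ be i.i.d.\ $\mathcal{N}(0,1)$, so that $m_0=1$. If $\pen(N,2)-\pen(N,1)\leq\frac12\log\log N$ for large $N$, then almost surely $\hat m(N)=2$ infinitely often.
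\end{prop}

\noindent{\bf Proof:} Put $b_N=\sqrt{2N\log\log N}$ and
$$V_N=\sum_{n=1}^N(1-Y_n^2,\ Y_nY_{n-1},\ Y_n),\qquad\zeta_N=\sum_{n=1}^N(Y_{n-1}^2-1)(Y_n^2-1).$$
The four summands are uncorrelated martingale differences with variances $2,1,1,4$. By Stout's theorem \cite{Stout}, the partial sums of stationary ergodic martingale differences of variance $s^2$, divided by $b_N$, have upper limit $s$ almost surely.

Choose a random subsequence along which $\zeta_N/b_N\to2$. For each coordinate $v_N$ of $V_N$ and each rational $\lambda$, we have $\limsup(\zeta_N+\lambda v_N)/b_N\leq\sqrt{4+2\lambda^2}$. Letting $\lambda\to0$ from both sides shows that $V_N/b_N\to0$ along the subsequence.

For $m=1$, use the coordinates $(1/\sigma,\theta_1/\sigma,\theta_0/\sigma)$. The gradient of $l_N$ at $\psi_0$ is $V_N$. The Hessian is everywhere at most minus the Gram matrix of the vectors $(Y_n,-Y_{n-1},-1)$, hence at most $-\frac N2I$ for large $N$. Thus $\Lambda_N(1)\leq|V_N|^2/N=o(\log\log N)$ along the subsequence.

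For $m=2$, take $a_{ij}=\frac12$, $\sigma=1$, zero intercepts and slopes $\pm\sqrt t$, where $t=\sqrt{N^{-1}\log\log N}$. The $n$-th factor of the likelihood ratio is $e^{-tY_{n-1}^2/2}\cosh(\sqrt t\,Y_{n-1}Y_n)$. Since $\log\cosh x\geq x^2/2-x^4/12$,
$$\Lambda_N(2)\geq\frac t2\sum_{n=1}^NY_{n-1}^2(Y_n^2-1)-\frac{t^2}{12}\sum_{n=1}^N(Y_{n-1}Y_n)^4-O(1).$$
Along the subsequence the first sum is $(2+o(1))b_N$ and the second is $(9+o(1))N$. The right side is therefore $(\sqrt2-\frac34+o(1))\log\log N$, and $\sqrt2-\frac34>\frac12$.\cqd

\end{document}
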